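# Near-Singularity of the Information Matrix and Near-Reducibility of Bounded Three-Layer Perceptrons without Flat Units

Claude

*Autonomous unpublished manuscript*

**Abstract** – Fukumizu proved that a three-layer perceptron has a singular Fisher information matrix exactly when a network with fewer hidden units computes the same function. We determine how far this equivalence can be made quantitative. Let $\lambda$ be the least eigenvalue of the matrix, and let $d$ be the $L^2$ distance to the set of all networks with fewer hidden units. Assume that the input density is positive and continuous with finite moments, and that the given network has bounded parameters and input weight vectors bounded away from zero. We prove that $C^{-1}d^6\le\lambda\le Cd$. The constant depends on the architecture, the bounds and the density, but the exponents do not. The exponent 6 is optimal for every architecture with at least two hidden units. The exponent 1 is the best one valid for all architectures: with $L$ inputs, no exponent above $1+2/(L+1)$ holds for all widths. We also show that the exponent 6 fails if input weights may tend to zero.

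**Keywords** – Multilayer perceptron, Information matrix, Minimality, Pruning, Condition number, Hermite interpolation.

## 1 INTRODUCTION

The standard asymptotic theory of estimation needs a positive definite Fisher information matrix, and layered networks do not always have one (Watanabe, 2009). For three-layer perceptrons the exceptions are known. Sussmann (1992) characterized the minimal networks, whose functions cannot be computed with fewer hidden units. Fukumizu (1996) proved that these are exactly the networks with a positive definite information matrix. Singularity can therefore be cured by deleting units, an idea that he later used in active learning (Fukumizu, 2000).

A fitted network is rarely exactly singular, so two approximate questions arise. If the least eigenvalue $\lambda$ is small, can a unit be removed with little error? If the distance $d$ to the smaller networks is small, must $\lambda$ reveal it? The analogy with matrices (Eckart & Young, 1936) and with condition number theorems (Demmel, 1987) suggests that $\lambda$ should be comparable to $d^2$.

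Recent work has extended the exact theory. Grohs and Trödler (2026) prove the full-rank theorem for deep tanh networks and obtain stability on compact sets of regular parameters. Bioli et al. (2026) show that irreducible shallow tanh networks form a manifold. Estimates near the singular set are known for mixtures and Prony systems (Heinrich & Kahn, 2018; Batenkov & Yomdin, 2013; Kunis & Nagel, 2020). They are expressed through distances between parameters, and their exponents grow with the number of colliding components. We know of no earlier comparison of $\lambda$ and $d$ with exponents independent of the width.

Our main result is the comparison $C^{-1}d^6\le\lambda\le Cd$. It holds for a positive continuous input density with finite moments, and for bounded networks without *flat* units, that is, with input weight vectors bounded away from zero. Hidden units may collide in any pattern, output weights may vanish, and the smaller networks are unrestricted. Examples show that neither exponent can be improved in a statement covering all architectures. In particular, the suggested relation $\lambda\asymp d^2$ fails in both directions.

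Several ingredients have precedents. Lemma 1 extends Fukumizu's analysis of poles to derivatives of every order. Comparing a statistical distance with finitely many moments is familiar for Gaussian mixtures (Doss et al., 2023), as is detecting the number of components by polynomials that vanish on them (Lindsay, 1989). Clearing the denominators of degenerating units, as in Lemma 3, is also done by Bioli et al. (2026). Our second sharpness example is related to the discovery by Angelini and Chiantini (2022) of Waring decompositions on general points that admit a shorter, entirely different decomposition.

Section 2 gives the definitions. Section 3 states the results and shows that the restriction on flat units is needed. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 DEFINITIONS AND PRELIMINARIES

### 2.1 Networks

Let $\sigma(t)=1/(1+e^{-t})$ and $D=L+1$. For $p=(u,\zeta)\in\mathbf R^L\times\mathbf R=\mathbf R^D$, put $\varphi_p(x)=\sigma(u\cdot x+\zeta)$. A network with $L$ inputs, $M$ outputs and $H$ hidden units is

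$$f(x;\theta)=\sum_{j=1}^H w_j\varphi_{p_j}(x)+\eta,\qquad w_j,\eta\in\mathbf R^M,\quad p_j=(u_j,\zeta_j).$$

A network with $h$ hidden units has $S(h)=M+h(M+L+1)$ parameters.

**Definition 1** For $R\ge2$, let $\Theta_R$ be the set of parameters such that $|w_j|\le R$, $|p_j|\le R$ and $|u_j|\ge1/R$ for every $j$.

### 2.2 Fisher Information Matrix

Throughout, the input density $q$ on $\mathbf R^L$ is positive and continuous, and has finite moments of all orders. We write $\|\cdot\|$ for the norm of $L^2(q)$. The output is observed with standard Gaussian noise, so the information matrix satisfies

$$v^TI(\theta)v=\|\partial_vf(\cdot;\theta)\|^2,$$

where $\partial_v$ is the derivative in the parameter direction $v$. Another fixed positive definite noise covariance would change the eigenvalues only by bounded factors. We denote the eigenvalues by $\lambda_1\ge\dots\ge\lambda_{S(H)}$ and put $\lambda=\lambda_{S(H)}$.

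### 2.3 Distance to Smaller Networks

**Definition 2** Let $d(\theta)=\inf_g\|f(\cdot;\theta)-g\|$, where $g$ ranges over the networks with at most $H-1$ hidden units and arbitrary real parameters.

For $N$ independent observations, the Kullback–Leibler divergence from $f(\cdot;\theta)$ to the smaller model is $K_N(\theta)=Nd(\theta)^2/2$.

The letters $c,C$ denote positive constants that may depend on $L,M,H,R,q$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3 MAIN THEOREM

All statements assume the conditions on $q$ in Section 2.2.

**Theorem 1** *For all $L,M,H\ge1$ and $R\ge2$ there is a constant $C$ such that*

$$C^{-1}d(\theta)^6\le\lambda(\theta)\le C\,d(\theta)\qquad(\theta\in\Theta_R).\tag{1}$$

The first inequality is the case $h=H$ of a statement about the spectrum, which allows many units to be deleted at once.

**Theorem 2** *Let $\theta\in\Theta_R$ and $1\le h\le H$. By keeping at most $h-1$ hidden units and refitting only the output layer, one can obtain a network $g$ with*

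$$\|f(\cdot;\theta)-g\|\le C\,\lambda_{S(h)}(\theta)^{1/6}.$$

*Its output weights satisfy $|w_j'|\le H|w_j|$.*

The next theorem limits any improvement of (1).

**Theorem 3** *Let $L,M\ge1$ and $R\ge2$.*

*(a) For every $H\ge2$ there are $\theta_t\in\Theta_R$ with $d(\theta_t)\asymp t$ and $\lambda(\theta_t)\asymp t^6$ as $t\downarrow0$.*

*(b) For every even $n\ge2$ there are a width $H$ and $\theta_t\in\Theta_R$ such that, as $t\downarrow0$,*

$$d(\theta_t)\le Ct^{n(L+1)},\qquad\lambda(\theta_t)\ge c\,t^{n(L+1)+2n+2}.$$

*Consequently, if $\lambda\le Cd^\kappa$ holds on $\Theta_R$ for every width, with $C$ depending on the width, then $\kappa\le1+2/(L+1)$.*

For instance, $L=3$ and $n=2$ give networks with 50 hidden units and $\lambda\ge ct^{14}$ that lie within $Ct^8$ of networks with 31 hidden units.

The usual asymptotic covariance from $N$ observations is $(NI)^{-1}$, which is small as soon as $\lambda\gg1/N$. Much more is needed to guarantee that the data can reveal the width.

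**Corollary 1** *Consider sequences $\theta_N\in\Theta_R$ in a fixed architecture.*

1. *If $\sqrt N\lambda(\theta_N)\to\infty$, then $K_N(\theta_N)\to\infty$.*
2. *For every $\varepsilon>0$, some architecture has a sequence with $\lambda(\theta_N)\ge N^{-1/2-\varepsilon}$ for large $N$ and $K_N(\theta_N)\to0$.*
3. *Every architecture with $H\ge2$ has a sequence with $N\lambda(\theta_N)\asymp1$ and $K_N(\theta_N)\asymp N^{2/3}$.*

**[Proof]** Part 1 follows from (1). For part 2, choose $L,n$ and $\gamma>1/2$ so that $\gamma(1+2/D+2/(nD))<1/2+\varepsilon$, and put $t^{nD}=N^{-\gamma}$ in Theorem 3(b). For part 3, put $t=N^{-1/6}$ in Theorem 3(a). **Q.E.D.**

In part 2 with $\varepsilon<1/2$, all nominal standard errors tend to zero. Yet, by Pinsker's inequality, no test can asymptotically distinguish the network from a suitable smaller one.

Both bounds on $|u_j|$ are needed in Theorem 1. For the single unit $\sigma(ux)$ with $u\to\infty$, we have $\lambda\le\|x\sigma'(ux)\|^2\to0$, while $d$ has a positive limit. The next example concerns the lower bound on $|u_j|$.

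### Example

Let $L=M=1$ and $H=2$. We construct bounded parameters, with input weights tending to zero, for which $0<d\to0$ and $\lambda\le Cd^7$.

Consider the seven functions

$$1,\quad\sigma(\varepsilon x),\quad\sigma'(\varepsilon x),\quad x\sigma'(\varepsilon x),\quad\sigma(x+\zeta),\quad\sigma'(x+\zeta),\quad x\sigma'(x+\zeta).\tag{2}$$

Since $\sigma(t)=\frac12+\frac t4-\frac{t^3}{48}+\cdots$, the span of the first four has a basis that tends to $1,x,x^2,x^3$, with all derivatives, as $\varepsilon\to0$. In this basis, the Wronskian of (2) at $x=0$ tends to a fixed nonzero multiple of

$$W(\zeta)=\det\big[\sigma^{(k)}(\zeta),\ \sigma^{(k+1)}(\zeta),\ k\sigma^{(k)}(\zeta)\big]_{k=4,5,6}.$$

At a zero of $\sigma^{(5)}$ we have $W=2\sigma^{(4)}(\sigma^{(6)})^2$. With $y=\sigma'(\zeta)$,

$$\sigma^{(4)}=\sigma''\cdot(1-12y),\qquad\sigma^{(5)}=y(1-30y+120y^2).$$

The quadratic has one simple root in $(0,1/12)$ and one in $(1/12,1/4)$. Hence $W$ takes both signs on $\zeta>0$. By the intermediate value theorem, we can fix a small $\varepsilon>0$ and some $\zeta>0$ at which the Wronskian of (2) vanishes.

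A nontrivial combination $G$ of (2) then satisfies $|G(x)|\le C|x|^7$. It cannot involve only the two functions with the factor $x$, because $\sigma''(\zeta)\ne0=\sigma''(0)$. Put

$$f_t(x)=\varepsilon\sigma'(0)\,\sigma(tx+\zeta)-\sigma'(\zeta)\,\sigma(\varepsilon tx).$$

Then $G(tx)=\partial_vf_t(x)$ for a direction with $|v|\ge c$, so $\lambda\le Ct^{14}$.

On the other hand, $(f_t-f_t(0))/t^2$ tends in $L^2(q)$ to a nonzero multiple of $x^2$. Networks with one hidden unit are monotone, and the monotone functions form a closed cone that does not contain $x^2$. Thus $d\asymp t^2$, as required.

## 4 MATHEMATICAL PROOFS

We regard a network as an atomic measure on the space of hidden units and compare its norm with finitely many moments. The moments are values on polynomials, and polynomials can be multiplied. A cube gives the first inequality in (1), and a product of two polynomials gives the second.

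Fix a unit vector $e\in\mathbf R^L$ and let $\Omega=\{(u,\zeta):e\cdot u>0\}$. For a distribution $T$ on $\mathbf R^D$ with finite support, put

$$\widehat T(x)=T\big(p\mapsto\varphi_p(x)\big),\qquad|T|_k=\max_{|\alpha|<k}|T(p^\alpha)|.$$

Let $[g]$ be the $L^2(q)$ distance from $g$ to the constants. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$, so that $\|PQ\|_1\le\|P\|_1\|Q\|_1$.

**Lemma 1** *If $T\ne0$ has finite support in $\Omega$, then for some $x\in\mathbf R^L$ the meromorphic function $z\mapsto\widehat T(x+ze)$ has a pole.*

**[Proof]** Write $T(F)=\sum_j(Q_j(\partial)F)(p_j)$, with distinct points $p_j$ and nonzero polynomials $Q_j$ of degrees $n_j$. Let $Q_{j,n}$ be the homogeneous part of $Q_j$ of degree $n$, and let $t_j(x)=u_j\cdot x+\zeta_j$. Then

$$\widehat T(x)=\sum_j\sum_{n\le n_j}Q_{j,n}(x,1)\,\sigma^{(n)}(t_j(x)).$$

Put $m_j=e\cdot u_j>0$, and number the points so that $m_1$ is largest. Choose $x$ such that the $t_j(x)$ are distinct and $Q_{1,n_1}(x,1)\ne0$.

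The poles of $\sigma^{(n)}$ are the odd multiples of $\pi i$, and they have order $n+1$. For an odd prime $\ell$, let $z_\ell=(\pi i\ell-t_1(x))/m_1$. The nonzero polynomial $z\mapsto Q_{1,n_1}(x+ze,1)$ has finitely many zeros. Hence the terms with $j=1$ sum to a function with a pole of order $n_1+1$ at $z_\ell$ for all large $\ell$.

Let $j\ne1$. If $m_j=m_1$, then $t_j(x)+m_jz_\ell$ has nonzero real part. If $m_j<m_1$, its imaginary part is $\pi\ell m_j/m_1$, and $\ell m_j/m_1$ is an integer for at most one prime. So all the other terms are regular at $z_\ell$ for large $\ell$. **Q.E.D.**

We use the following interpolation formula (Kergin, 1980; Micchelli & Milman, 1980).

**Proposition 1** *Let $F$ be smooth on $\mathbf R^D$ and let $p_1,\dots,p_k\in\mathbf R^D$. With $\Delta_r$ the standard $r$-simplex, the polynomial*

$$\sum_{r=0}^{k-1}\int_{\Delta_r}\nabla^rF(s_0p_1+\dots+s_rp_{r+1})[p-p_1,\dots,p-p_r]\,ds_1\cdots ds_r$$

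*has degree less than $k$ in $p$ and agrees with $F$ at every $p_j$.*

**Lemma 2** *Let $K\subset\mathbf R^D$ be compact and convex. For every signed measure $T$ with at most $k$ atoms, all in $K$, and every smooth $F$,*

$$|T(F)|\le C_{K,k}|T|_k\|F\|_{C^{k-1}(K)}.$$

*In particular, $|\widehat T(x)|\le C_{K,k}|T|_k(1+|x|)^{k-1}$.*

**[Proof]** Replace $F$ by the polynomial in Proposition 1, whose coefficients are at most $C_{K,k}\|F\|_{C^{k-1}(K)}$. The last assertion follows because every derivative of $\sigma$ is bounded. **Q.E.D.**

The next lemma is a converse. It allows atoms to be arbitrarily large or flat, which is why Definition 2 needs no restriction on $g$.

**Lemma 3** *For $\chi\in C_c^\infty(\Omega)$ and $k\ge1$ there is a constant $C_{\chi,k}$ such that*

$$|T(\chi)|\le C_{\chi,k}[\widehat T]$$

*for every signed measure $T$ with at most $k$ atoms in the closed half-space $\overline\Omega$.*

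**[Proof]** Otherwise there are such measures with $T_n(\chi)=1$ and $[\widehat T_n]\to0$. We pass to subsequences freely. The location of each atom converges in $\Omega$, converges to $\partial\Omega$, or tends to infinity. Write $T_n=A_n+B_n$, where $A_n$ consists of the atoms of the first kind.

For large $n$ we have $B_n(\chi)=0$, and $A_n$ is supported in a fixed compact convex subset of $\Omega$. Lemma 2 shows that $|A_n|_k$ is bounded away from zero. After dividing by it, we have $|A_n|_k=1$ and still $[\widehat T_n]\to0$.

By Lemma 2 and weak compactness, $A_n$ converges on smooth functions to a distribution $A$. It has finite support in $\Omega$, and $|A|_k=1$. Dominated convergence gives $\widehat A_n\to\widehat A$ in $L^2(q)$. Therefore, for suitable constants $c_n$,

$$G_n:=c_n-\widehat B_n\longrightarrow\widehat A\quad\text{in }L^2(q),\text{ and hence in }L^2_{\rm loc}.$$

Let $t_{j,n}(x)$ be the affine arguments of the units in $G_n$. For the units tending to infinity, we may assume that $p_{j,n}/|p_{j,n}|$ converges. Choose a closed ball $U$ on which none of the corresponding limiting affine functions vanishes. Using $\sigma(t)=1-\sigma(-t)$, rewrite these units so that $t_{j,n}\to-\infty$ uniformly on $U$. The remaining $t_{j,n}$ tend to affine functions that are constant in the direction $e$. Thus

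$$\Pi_n=\prod_j(1+\exp t_{j,n})$$

converges uniformly on $U$ to a smooth positive function $\Pi$ with $\partial_e\Pi=0$.

The function $G_n\Pi_n$ is a linear combination of at most $2^k$ exponentials of affine functions. Hence $P_n(\partial_e)(G_n\Pi_n)=0$ for a real polynomial $P_n$ of degree at most $2^k$ with $\|P_n\|_1=1$. We may assume that $P_n\to P\ne0$. Passing to the limit in distributions gives $P(\partial_e)(\widehat A\,\Pi)=0$ inside $U$, and so $P(\partial_e)\widehat A=0$ there.

By analyticity this equation holds on $\mathbf R^L$. Every function $z\mapsto\widehat A(x+ze)$ is then an exponential polynomial, which contradicts Lemma 1. **Q.E.D.**

We now put the network in a convenient position. By compactness there are $r>0$ and finitely many unit vectors such that, for each $\theta\in\Theta_R$, one of them, $e$, satisfies $|e\cdot u_j|\ge r$ for all $j$. The substitutions

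$$(w_j,p_j,\eta)\mapsto(-w_j,-p_j,\eta+w_j)$$

preserve $f$ and $\Theta_R$. They generate a finite group of linear maps, so they change each eigenvalue of $I$ by a bounded factor. We may therefore assume that all $p_j$ lie in the interior of a fixed compact convex set $K\subset\Omega$. Fix $\chi\in C_c^\infty(\Omega)$ equal to 1 on $K$.

Write a parameter direction as $v=((a_j),(b_j),a_0)$, where $a_j$, $b_j$ and $a_0$ are the variations of $w_j$, $p_j$ and $\eta$. Then

$$\partial_vf=\widehat T_v+a_0,\qquad T_v(F)=\sum_j\Big(a_jF(p_j)+w_j\,\big(b_j\cdot\nabla F(p_j)\big)\Big)\in\mathbf R^M.$$

Replacing derivatives by difference quotients approximates each component of $T_v$ by measures with at most $2H$ atoms in $K$. Their transforms converge in $L^2(q)$. Lemma 2, and Lemma 3 applied to the functions $\chi p^\alpha$, give

$$\|\widehat T_v\|\le C|T_v|_{2H},\tag{3}$$

$$|T_v(P)|\le C\|P\|_1\|\partial_vf\|.\tag{4}$$

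Here and below, polynomials have degrees bounded in terms of the architecture.

Similarly, let $g$ have at most $H-1$ hidden units. After sign changes its units $p_l'$ lie in $\overline\Omega$. Apply Lemma 3 to the components of the difference of the measures representing $f$ and $g$. For every $\mathbf R^M$-valued polynomial $F$ that vanishes at all the $p_l'$, we obtain

$$\Big|\sum_jw_j\cdot F(p_j)\Big|\le C\|F\|_1\|f-g\|.\tag{5}$$

**Lemma 4** *Let $J$ be a set of $h$ hidden units and let $\Lambda\ge1$. Suppose that polynomials $Q_j,Q_{jk}$ satisfy, for $i,j\in J$ and $1\le k,l\le D$,*

$$Q_j(p_i)=\delta_{ij},\quad\nabla Q_j(p_i)=0,\quad Q_{jk}(p_i)=0,\quad\partial_lQ_{jk}(p_i)=\delta_{ij}\delta_{kl},$$

*and that $\|Q_j\|_1\le\Lambda$ and $\|Q_{jk}\|_1\le\Lambda|w_j|$. Then $\lambda_{S(h)}\ge c\Lambda^{-2}$.*

**[Proof]** The hypotheses force $w_j\ne0$ for $j\in J$. Let $v$ vary only $\eta$ and the units in $J$. Then $T_v(Q_j)=a_j$ and $T_v(Q_{jk})=w_jb_{jk}$. By (4), all $a_j$ and $b_j$ are bounded by $C\Lambda\|\partial_vf\|$. The same bound follows for $a_0=\partial_vf-\widehat T_v$. These directions form a space of dimension $S(h)$, so the min–max principle applies. **Q.E.D.**

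### Proof of Theorem 2

We select units by the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). Consider the vectors $\psi_j=|w_j|\varphi_{p_j}$ in the Hilbert space $L^2(q)$ modulo constants. Let $V_k$ be the largest volume of a parallelepiped spanned by $k$ of them, with $V_0=1$. If $V_h=0$, replace $h$ by the least index with zero volume; the network constructed next then equals $f$. Put $\delta=V_h/V_{h-1}$.

Let $J'$ attain $V_{h-1}$. Every $\psi_j$ is within $\delta$ of the span of $(\psi_i)_{i\in J'}$, since otherwise $V_h$ would be exceeded. The coefficients of its projection onto that span have absolute value at most 1, since otherwise an exchange would increase $V_{h-1}$. Projecting $f$ onto the constants and the units in $J'$ therefore gives a network $g$ with

$$\|f-g\|\le H\delta,\qquad|w_i'|\le H|w_i|.$$

It remains to prove $\lambda_{S(h)}\ge c\delta^6$ when $\delta>0$. Let $J$ attain $V_h$. For $j\in J$, the distance from $\psi_j$ to the span of the other vectors in $J$ is at least $V_h/V_{h-1}=\delta$. In particular $\delta\le|w_j|\le R$. For a measure $T$ with masses $\gamma_i$ at the points $p_i$, $i\in J$, Lemma 2 gives

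$$|\gamma_j|\,\delta/|w_j|\le[\widehat T]\le C|T|_{2H}.$$

Thus $\gamma_j$ is a linear function of the moments of $T$, with norm at most $C|w_j|/\delta$. By the Hahn–Banach theorem there is a polynomial $P_j$ of degree less than $2H$ with

$$P_j(p_i)=\delta_{ij}\quad(i\in J),\qquad\|P_j\|_1\le C|w_j|/\delta.$$

Now put

$$Q_j=3P_j^2-2P_j^3,\qquad Q_{jk}=(p-p_j)_k\,P_j^2.$$

The polynomial $3y^2-2y^3$ fixes 0 and 1 and has zero derivative at both. Hence $Q_j$ and $Q_{jk}$ satisfy the conditions of Lemma 4 with $\Lambda=C\delta^{-3}$, and $\lambda_{S(h)}\ge c\delta^6$. **Q.E.D.**

### Proof of the main theorem

Only $\lambda\le Cd$ remains. Assume that $s=\sqrt\lambda>0$. For directions with $a_0=0$, (3) gives $|v|\le Cs^{-1}|T_v|_{2H}$. By the Hahn–Banach theorem, each coordinate of $v$ can therefore be written as

$$\sum_j\Big(a_j\cdot F(p_j)+\sum_{l=1}^Db_{jl}\;w_j\cdot\partial_lF(p_j)\Big),$$

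where $F$ is an $\mathbf R^M$-valued polynomial, independent of $v$, of degree less than $2H$ and with $\|F\|_1\le C/s$.

Take the $F$ representing the first coordinate of $a_k$, and let $P_k$ be its first component. Take the $F$ representing $b_{k1}$, and let $G_k=\partial_1F$. Then

$$P_k(p_j)=\delta_{jk},\qquad w_j\cdot G_k(p_j)=\delta_{jk},\qquad\|P_k\|_1,\ \|G_k\|_1\le C/s.$$

Let $g$ be any network with at most $H-1$ hidden units $p_l'\in\overline\Omega$. Some nontrivial combination $P=\sum_{j=1}^H\gamma_jP_j$ vanishes at all the $p_l'$. Normalize it so that $\gamma_k=\max_j|\gamma_j|=1$ for some $k$. Applying (5) to $PG_k$ yields

$$1=\sum_jP(p_j)\,w_j\cdot G_k(p_j)\le Cs^{-2}\|f-g\|.$$

Taking the infimum over $g$ completes the proof. **Q.E.D.**

### Proof of Theorem 3

In both constructions only the first output has nonzero weights, and we write these as scalars. We take $e=(1,0,\dots,0)\in\mathbf R^L$.

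**(a)** Let $u_j=e$ for all $j$. Fix distinct $\zeta_1,\zeta_3,\dots,\zeta_H\in(0,1)$ and put $\zeta_2=\zeta_1+t$. Let $w_2=-1$ and let all other $w_j$ equal 1. Deleting the first two units shows that $d\le t/4$. The error formula for the trapezoidal rule gives, uniformly in $y$,

$$\sigma(y+t)-\sigma(y)-\tfrac t2\big(\sigma'(y)+\sigma'(y+t)\big)=O(t^3).$$

With $y=x_1+\zeta_1$, the left side is $\partial_vf$ for a direction with $|v|\ge1$. So $\lambda\le Ct^6$. By Theorem 1, it now suffices to prove $d\ge ct$.

On the polynomials in $\zeta$ of degree less than $H$, use the coordinates

$$(y_1,\dots,y_H)=\big(P(\zeta_1),P'(\zeta_1),P(\zeta_3),\dots,P(\zeta_H)\big),$$

which do not depend on $t$. Given $g$ with at most $H-1$ units in $\overline\Omega$, choose such a $P$ vanishing at their biases, with $\max_j|y_j|=1$.

If $|y_k|=1$ for some $k\ge3$, let $G$ be the Lagrange polynomial with $G(\zeta_j)=\delta_{jk}$ for $1\le j\le H$. It stays bounded as $t\to0$, and $|\sum_jw_j(PG)(\zeta_j)|=1$.

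Otherwise $y_1^2+y_2^2\ge1$. Let $G$ have coordinates $(y_2,y_1,0,\dots,0)$. Then, uniformly in $g$,

$$\sum_jw_j(PG)(\zeta_j)=(PG)(\zeta_1)-(PG)(\zeta_1+t)=-t(y_1^2+y_2^2)+O(t^2).$$

In either case (5) gives $\|f-g\|\ge ct$ for small $t$.

**(b)** Let $\Gamma=\{0,\dots,n\}^D$ and $m=nD/2$. For $\alpha\in\Gamma$, put $|\alpha|=\sum_k\alpha_k$ and

$$p_\alpha=(e,0)+t\alpha,\qquad w_\alpha=2^{-nD}(-1)^{|\alpha|}\prod_{k=1}^D\binom n{\alpha_k}.$$

Split $\Gamma$ into $\Gamma_-=\{|\alpha|\le m\}$ and $\Gamma_+=\{|\alpha|>m\}$, and define

$$f=\sum_{\alpha\in\Gamma_-}w_\alpha\varphi_{p_\alpha},\qquad g=-\sum_{\alpha\in\Gamma_+}w_\alpha\varphi_{p_\alpha}.$$

Let $H=\#\Gamma_-$. The parameter of $f$ lies in $\Theta_R$ for small $t$. The reflection $\alpha\mapsto(n,\dots,n)-\alpha$ maps $\Gamma_+$ onto $\{|\alpha|<m\}$, so $g$ has fewer than $H$ units.

Up to a constant factor, $f-g$ is the finite difference of $p\mapsto\varphi_p$ with step $t$ and order $n$ in each of the $D$ coordinates. Hence

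$$|f(x)-g(x)|\le Ct^{nD}(1+|x|)^{nD},$$

and $d\le Ct^{nD}$.

To bound $\lambda$, we show that arbitrary values and gradients on $\Gamma_-$ can be interpolated in degree $m+n+1$. The polynomials $\prod_k\binom{y_k}{\alpha_k}$, $\alpha\in\Gamma_-$, have degree at most $m$. Their evaluation matrix on $\Gamma_-$, ordered by $|\alpha|$, is triangular with unit diagonal. So there are polynomials $E_\alpha$ of degree at most $m$ with $E_\alpha(\beta)=\delta_{\alpha\beta}$ on $\Gamma_-$.

Let $\omega(z)=\prod_{i=0}^n(z-i)$, and put

$$B_{\alpha k}(y)=\frac{\omega(y_k)}{\omega'(\alpha_k)}E_\alpha(y),\qquad A_\alpha=E_\alpha-\sum_{\beta\in\Gamma_-}\sum_{k=1}^D\partial_kE_\alpha(\beta)\,B_{\beta k}.$$

These polynomials have degree at most $m+n+1$. For $\beta\in\Gamma_-$ they satisfy

$$B_{\alpha k}(\beta)=0,\quad\partial_lB_{\alpha k}(\beta)=\delta_{\alpha\beta}\delta_{kl},\quad A_\alpha(\beta)=\delta_{\alpha\beta},\quad\nabla A_\alpha(\beta)=0.$$

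Substitute $y=(p-(e,0))/t$, and set $Q_\alpha=A_\alpha(y)$ and $Q_{\alpha k}=tB_{\alpha k}(y)$. The weights $w_\alpha$ are nonzero and independent of $t$. Lemma 4 therefore applies with $\Lambda=Ct^{-(m+n+1)}$, and gives $\lambda\ge ct^{nD+2n+2}$.

An inequality $\lambda\le Cd^\kappa$ at this width requires $\kappa\le1+2/D+2/(nD)$. Letting $n\to\infty$ proves the last assertion. **Q.E.D.**

## 5 CONCLUSION

For bounded three-layer perceptrons without flat units, and input densities as in Section 2.2, Fukumizu's equivalence has the quantitative form $C^{-1}d^6\le\lambda\le Cd$. No better pair of exponents holds for all architectures. An eigenvalue $\lambda$ justifies removing a unit at an error of order $\lambda^{1/6}$, and in the worst case even complete retraining does no better. In the other direction, with many inputs, a smaller network can lie at a distance almost as small as $\lambda$ itself.

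Three questions remain. Our constants come from a compactness argument, and we have no estimate of their growth with the width. For fixed $L$, the best exponent in the upper bound that holds for all widths is located only within $[1,1+2/(L+1)]$. Finally, if flat units are admitted, an exponent in the lower bound valid for all architectures must be at least 7, and we do not know whether one exists.
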